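\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator*{\mean}{mean}
\DeclareMathOperator*{\agg}{agg}

\title{Which Graph Neural Networks Can Be Certified?\\ A Dichotomy for Graph Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers built on personalized PageRank have efficient and exact robustness certificates when each node may flip a limited number of its outgoing edges. We determine which other graph neural networks can be certified tightly in this threat model. For every fixed network with mean, attention or max aggregation, of finite depth or with a contractive equilibrium, we prove a dichotomy. If a single perturbation is always worst for all nodes at once, then the worst-case average margin of a target set can be computed to any fixed accuracy in polynomial time. Otherwise some fixed accuracy is NP-hard. For linear diffusions we find the best polynomial-time error up to an absolute constant: it is the $\ell_1$ distance from the tail of the filter to the nearest PageRank filter. For finite-depth analytic networks with mean aggregation, certifying one node is hard precisely when its output depends on three or more hops, whatever the weights.
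\end{abstract}

\section{Introduction}
A robustness certificate for a graph neural network (GNN) bounds how far an attacker can move a prediction by editing edges. One would like the bound to be both cheap and tight. Bojchevski and G\"unnemann \cite{bg} achieved this under local budgets for models that diffuse their logits with personalized PageRank. For more general networks, later methods use relaxations or searches that can take exponential time \cite{zg,hojny,liu,lu}. Is PageRank just the first model for which a good algorithm was found, or does it have a property that the others lack?

Existing hardness results do not answer this. They construct \emph{some} network that is hard to verify. A practitioner has one trained network, and needs to know whether \emph{that} network can be certified.

The answer lies in a by-product of the algorithm in \cite{bg}: the worst perturbation it finds does not depend on the target node. There, this saves computation. We show that it is the only way for tight certification to be tractable. Our contributions are:
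\textbf{1.\ Dichotomy}: Unless $\mathrm P=\mathrm{NP}$, a model has arbitrarily tight polynomial-time certificates for target sets if and only if its worst case never depends on the target (Theorem~\ref{thm:main}). This holds for each model in a broad nonlinear class.
\textbf{2.\ Optimal error for diffusions}: For every linear diffusion, replacing it by the nearest PageRank filter gives the best polynomial-time certificate, up to an absolute constant (Theorem~\ref{thm:linear}).
\textbf{3.\ Depth threshold}: For finite-depth analytic networks with mean aggregation, two hops are always tractable and three or more never are (Theorem~\ref{thm:depth}).

\section{Related work}
The certificate of \cite{bg} builds on the formulation of PageRank optimization as a Markov decision process (MDP) \cite{csaji,fercoq}. Certificates for other architectures use branch and bound or constraint solving \cite{zg,hojny,liu,lu}. Lu et al.\ \cite{lu} prove NP-completeness of structural robustness problems for a fixed GNN. Sandrock et al.\ \cite{sandrock} prove it for counterfactual explanations, using a fixed GNN that recognizes vertex covers. In both cases the network is designed for the reduction. Our results classify all networks in a class, in the spirit of the dichotomy for finite-valued constraint satisfaction \cite{tz}.

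A perturbed graph is a stationary policy, and a diffusion filter is a discount sequence. Strotz \cite{strotz} showed that geometric discounting is the time-consistent one. Optimizing stationary policies is known to be NP-hard when several discount factors are combined \cite{feinberg,bahmani}. The closest precedent for Theorem~\ref{thm:linear} is the reduction of Bahmani et al.\ \cite{bahmani}, which treats one specific pair of discount factors. We use the same mechanism, a state whose best action depends on when it is reached. We extend it to every summable sequence and obtain a gap that matches an upper bound.

On the algorithmic side, it is classical that monotonicity makes dynamic programming correct \cite{denardo}. Ordering partial solutions by their behavior in all continuations goes back to Karp and Held \cite{karp}. We use such an order, and prove that whenever it fails to select a best local choice, no efficient algorithm of any kind succeeds unless $\mathrm P=\mathrm{NP}$.

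\section{Background and preliminaries}
Graphs are finite and directed, with self-loops allowed and no parallel edges. Each node $v\in\cV$ has a nonempty set $N_G(v)$ of out-neighbors and a rational feature vector $x_v\in\cX=[-1,1]^D$. Square brackets denote multisets.

\textbf{Models.} A \emph{model} consists of a compact metric space $(\cS,d)$ of states, a continuous \emph{score} $f:\cS\to\R$, and an update $\Phi$ that maps a feature in $\cX$ and a nonempty finite multiset of states to a state. For $g\in\cS^{\cV}$ let
\[
(\Phi_Gg)_v=\Phi\big(x_v,[g_u]_{u\in N_G(v)}\big),
\]
and extend $d$ to $\cS^{\cV}$ by taking the maximum over nodes. We require two properties.
\begin{itemize}
\item \emph{Continuity.} The map $\Phi$ is uniformly continuous. Here the distance between two multisets is the Wasserstein distance of their empirical distributions plus the Hausdorff distance of their supports.
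\item \emph{Fading memory.} There are $\gamma_k\to0$ with $d(\Phi_{G_k}\cdots\Phi_{G_1}g,\ \Phi_{G_k}\cdots\Phi_{G_1}g')\le\gamma_k$ for all $g,g'$ and all graphs $G_1,\dots,G_k$ with the same nodes and features.
\end{itemize}
The iterates $\Phi_G^kg$ are then Cauchy. They converge to the unique fixed point $h^G$, with $d(\Phi_G^kg,h^G)\le\gamma_k$. The score of node $v$ is $f(h_v^G)$. We think of it as the logit of a wrong class minus the logit of the correct class.

\textbf{Examples.} An $L$-layer network with continuous layers and mean, softmax attention or max aggregation \cite{sage,gat} is a model. Its state is the list of the embeddings of a node in all layers, and $\gamma_{L+1}=0$. Contractive equilibrium networks with these aggregations are models too. So is every \emph{linear diffusion}, whose vector of scores is
\begin{equation}\label{eq:filter}
\sum\nolimits_{k\ge0}\theta_kP^kr,\qquad \sum\nolimits_k|\theta_k|<\infty .
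\end{equation}
Here $P$ is the random-walk matrix of the graph, the features $r\in[-1,1]^{\cV}$ are logit differences before diffusion, and the state of $v$ is $((P^kr)_v)_{k\ge0}\in[-1,1]^{\mathbb N}$. PageRank has $\theta_k=(1-\alpha)\alpha^k$.

\section{Robustness certificates}
\subsection{Threat model and certificate error}
We use the local threat model of \cite{bg}. An \emph{instance} consists of a graph $G$, a set $\mathcal F\subseteq\cV\times\cV$ of fragile pairs, and budgets $b_v$. A neighborhood of $v$ is \emph{admissible} if it is nonempty and arises from $N_G(v)$ by flipping at most $b_v$ pairs $(v,u)\in\mathcal F$. The set $\cQ$ contains the graphs in which all neighborhoods are admissible.

\begin{problem}\label{prob}
Fix a model. Given an instance and a nonempty target set $\cT\subseteq\cV$, compute
\[
\OPT=\max_{\tilde G\in\cQ}\ \mean_{t\in\cT}f\big(h^{\tilde G}_t\big).
\]
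\end{problem}

An algorithm has \emph{error} $\varepsilon$ if it always returns a number within $\varepsilon$ of $\OPT$. Adding $\varepsilon$ to its output gives a sound certificate, which succeeds whenever the worst-case margin $-\OPT$ exceeds $2\varepsilon$. The model and $\varepsilon$ are not part of the input, so algorithms and reductions may store finitely many constants that depend on them.

\subsection{The dichotomy}
A graph $G^*\in\cQ$ is a \emph{universal worst case} if $f(h_v^{G^*})\ge f(h_v^{\tilde G})$ for all $v\in\cV$ and all $\tilde G\in\cQ$.

\begin{theorem}\label{thm:main}
Fix any model.
\begin{enumerate}
\item[(a)] If every instance has a universal worst case, then for every $\varepsilon>0$ Problem~\ref{prob} has a polynomial-time algorithm with error $\varepsilon$.
\item[(b)] If some instance has none, then there is $\varepsilon>0$ for which achieving error $\varepsilon$ is NP-hard, even when the budgets are bounded by a constant.
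\end{enumerate}
\end{theorem}

Thus one finite example suffices to rule out all tight and efficient certificates for a model.

The theorem also classifies single-node certification for networks whose output layer averages a message $f$ over the neighbors of the node. For (b), add a new node with fixed edges to all of $\cT$. For (a), if the budget of the target is bounded by a constant, enumerate its admissible neighborhoods.

\textbf{Challenges and core idea.} We know nothing about $\Phi$ beyond the two properties above. It need not be monotone or differentiable, and we cannot set its weights to build a gadget. Both the algorithm and the reduction must be extracted from the model itself. We do so by comparing states through their effect on every node that could observe them.

\subsection{Contexts, menus and consistency}
Let $\cR$ be the countable set of \emph{realizable} states, those of the form $h_v^G$. A state depends only on the part of the graph reachable from its node. We can therefore give a new node neighbors in any prescribed realizable states by linking it to disjoint copies of suitable graphs. In particular $\Phi$ preserves the closure of $\cR$, and we assume from now on that $\cS$ equals this closure.

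A \emph{context} $C:\cS\to\cS$ is a finite composition of maps
\begin{equation}\label{eq:context}
s\mapsto\Phi(x,[s,s_1,\dots,s_n]),\qquad x\text{ rational},\quad n\ge0,\quad s_i\in\cR .
\end{equation}
The empty composition is the identity, and all others are \emph{proper}. Write $f_C=f\circ C$. To \emph{attach} $C$ to a node in state $s$ is to add the corresponding nodes and fixed edges, which creates an \emph{output node} with score $f_C(s)$. The output node of the identity is the node itself. Define
\[
s\succeq s'\quad\Longleftrightarrow\quad f_C(s)\ge f_C(s')\text{ for all contexts }C .
\]

Consider a node with a rational feature, a clean neighborhood, fragile pairs and a budget, whose potential neighbors have fixed realizable states. Its \emph{menu} is the finite set of states produced by its admissible neighborhoods. The model is \emph{consistent} if every menu has a greatest element for $\succeq$. Theorem~\ref{thm:main} follows from the next two propositions.

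\begin{proposition}\label{prop:easy}
For a consistent model, every instance has a universal worst case. For every $\varepsilon>0$, one can find in polynomial time a graph in $\cQ$ whose score at every node is within $\varepsilon$ of the worst case, and compute these scores to within $\varepsilon$.
\end{proposition}

\begin{proposition}\label{prop:hard}
For an inconsistent model, some instance has no universal worst case, and some fixed error $\varepsilon>0$ is NP-hard to achieve with bounded budgets.
\end{proposition}

\textbf{Certificate for consistent models.} Enumerate the contexts as $C_0=\mathrm{id},C_1,\dots$ and let $U=\sum_i2^{-i}f_{C_i}$. Maximizing $U$ over a menu selects a greatest element. Algorithm~\ref{alg} does this repeatedly, with states rounded to a finite set $Z\subseteq\cR$ and $\Phi$ replaced by a finite table $J$. It is analyzed in Sec.~\ref{app:easy}.

\begin{algorithm}[h]
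\caption{\textsc{Rounded Value Iteration}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE An instance, a number of steps $k$, a table $J$ with values in $Z$
\STATE Choose any $g^0\in Z^{\cV}$
\FOR{$j=0,\dots,k$}
\STATE For each $v$, choose an admissible $N_v$ maximizing $U\big(J(x_v,[g^j_u]_{u\in N_v})\big)$
\STATE Let $g_v^{j+1}=J(x_v,[g^j_u]_{u\in N_v})$, and let $G_j$ be the graph with neighborhoods $N_v$
\ENDFOR
\RETURN $G_k$
\end{algorithmic}
\end{algorithm}

The consistent class contains nonlinear models. Take any contractive scalar recursion
\[
y_v=\psi\Big(x_v,\ \agg_{u\in N_G(v)}\varphi(x_v,x_u,y_u)\Big)
\]
with state $(x_v,y_v)$ and score $y_v$. Let $\psi$ and $\varphi$ be continuous and nondecreasing in their last argument. Let $\agg$ be a maximum, a minimum, or an attention average whose weights depend only on $(x_v,x_u)$. All states in a menu share $x_v$, and every context preserves the order of their $y$-values, so the model is consistent.

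\textbf{Hardness for inconsistent models.} A menu without a greatest element forces the attacker to choose which observer to harm. We place one copy of it on each vertex of a graph $H$, and couple adjacent copies by a gate that pays in full if at least one of them makes a designated choice. The key step (Lemma~\ref{lem:gate}) shows that every model that can distinguish two neighbor states contains such a gate, made from one edge insertion or one edge deletion. The optimal attack then approximates the independence number of $H$. The proof is in Sec.~\ref{app:hard}.

\section{Certificates for diffusions and deep networks}
\subsection{Linear diffusions}
For a filter $\theta$ in Eq.~\ref{eq:filter} and $j\in\{1,2\}$, define its distance from PageRank by
\[
\delta_j(\theta)=\inf_{c\in\R,\ 0\le\alpha<1}\ \sum\nolimits_{k\ge j}\big|\theta_k-c\,\alpha^{k-j}\big| .
\]
Passing to a convergent subsequence of $(c,\alpha)$ shows that $\delta_j(\theta)=0$ only if $(\theta_k)_{k\ge j}$ is itself such a geometric sequence. Let $\varepsilon_1(\theta)$ be the infimum of the errors achievable for Problem~\ref{prob} in polynomial time. Let $\varepsilon_2(\theta)$ be the same infimum for a single target, $|\cT|=1$.

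\begin{theorem}\label{thm:linear}
There is an absolute constant $c_0>0$ such that, if $\mathrm P\ne\mathrm{NP}$, every absolutely summable filter satisfies
\[
c_0\,\delta_j(\theta)\le\varepsilon_j(\theta)\le\delta_j(\theta),\qquad j=1,2 .
\]
The lower bounds hold even if the attacker can only delete edges, at most one per node.
\end{theorem}

The constant does not depend on the length, the signs or the decay rate of the filter. This rests on a stability form of Strotz's theorem (Lemma~\ref{lem:stable}): distance $\delta$ from the geometric sequences forces a preference reversal of size $\delta/20$. The proof is in Sec.~\ref{app:linear}.

\textbf{Consequences for a single target.} Let $K\ge3$.
\begin{itemize}
\item The filter $P^K$, the random-walk form of SGC \cite{sgc}, has $\delta_2=1$. Indeed, a geometric sequence $(q_k)$ has $|q_{K-1}|+|1-q_K|\ge1$. No efficient certificate improves on the trivial error by more than a constant factor.
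\item PageRank computed by $K$ power iterations, as in APPNP \cite{ppnp}, has optimal error $\Theta(\alpha^K)$ for fixed $\alpha\in(0,1)$. Its distance from exact PageRank is $2\alpha^{K+1}$. Conversely, $(\theta_{K-1},\theta_K,\theta_{K+1})=\alpha^{K-1}(1-\alpha,\alpha,0)$, and the triple $(1-\alpha,\alpha,0)$ lies outside the closed cone $\{(x,y,z):y^2=xz\}$.
\item Heat kernels \cite{gdc} and proper mixtures of two PageRank filters with distinct positive damping factors have $\delta_2>0$, so they are hard. For a learned filter, $\delta_2$ is obtained from a two-parameter fit.
\end{itemize}

\subsection{Networks of finite depth}
Consider a network with mean aggregation and scalar output $h_v^L$:
\begin{equation}\label{eq:net}
h^0_v=x_v,\qquad h_v^{l+1}=\psi_l\Big(h^l_v,\ \mean_{u\in N_G(v)}h^l_u\Big),\qquad 0\le l<L .
\end{equation}
The depth-$0$ \emph{unfolding} of a node is its feature. The depth-$k$ unfolding is its feature together with the multiset of depth-$(k-1)$ unfoldings of its neighbors. The \emph{range} of a score is the least $k$ such that the depth-$k$ unfolding determines it.

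\begin{theorem}\label{thm:depth}
Fix a network as in Eq.~\ref{eq:net} with real-analytic layers, and consider Problem~\ref{prob} with a single target. If the output has range at most two, every error $\varepsilon>0$ is achievable in polynomial time. If it has range at least three, some error $\varepsilon>0$ is NP-hard to achieve.
\end{theorem}

This covers tanh, sigmoid, softplus and GELU networks of every width and with any weights. The idea is that a node sees one hop further into its own neighborhood than its parent does, and analyticity turns this difference into a menu without a greatest element (Sec.~\ref{app:depth}). PageRank escapes the argument because it has no last hop.

\textbf{ReLU networks.} Suppose that no preactivation vanishes when all nodes have the same rational feature $x$ in the interior of $\cX$. Fix a rational direction $e$ and use the features $x+\eta r_ve$ with $r_v\in[-1,1]$. For small rational $\eta>0$ no ReLU changes its state, on any graph. The output is then a constant plus a finitely supported filter applied to $r$. If that filter has a nonzero coefficient at some hop $k\ge3$, Theorem~\ref{thm:linear} shows that the network is hard to certify.

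\section{Conclusion}
Under local budgets, tight certification is tractable exactly when the worst case does not depend on the target. Among linear diffusions this leaves only PageRank, up to the first coefficients, while among nonlinear models it includes monotone scalar equilibria. Our lower bounds concern worst-case inputs, and they persist if a global budget is added to the input. The running time in Theorem~\ref{thm:main}(a) and the gap in Theorem~\ref{thm:main}(b) can depend badly on the model. Sum aggregation, degree-dependent normalization and undirected flips fall outside our assumptions, and their classification remains open.

\section{Appendix}
We use two published hardness results. For an undirected graph $H$, let $\mathrm{is}(H)$ be its independence number and $\mathrm{vc}(H)$ its vertex cover number.
\begin{enumerate}
\item[(H1)] For every constant $\rho>1$ there is $\Delta$ such that approximating $\mathrm{is}(H)$ within a factor $\rho$ is NP-hard on graphs of maximum degree $\Delta$ \cite{afwz}.
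\item[(H2)] There is $c_1>0$ such that estimating $\mathrm{vc}(H)$ within $c_1n$ is NP-hard on cubic graphs with $n$ vertices. This is the APX-hardness result of \cite{ak} together with $\mathrm{vc}(H)\ge n/2$.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:easy}}\label{app:easy}
Measure how far $s$ is from dominating $s'$ by
\[
\ell(s,s')=\sum\nolimits_{i\ge0}2^{-i}\max\{0,\ f_{C_i}(s')-f_{C_i}(s)\}.
\]
This function is continuous, satisfies the triangle inequality, and vanishes exactly when $s\succeq s'$. Also $f(s')-f(s)\le\ell(s,s')$, and $\ell(s,s')=U(s')-U(s)$ whenever $s'\succeq s$. Extend $\ell$ to $\cS^{\cV}$ by the maximum over nodes. By compactness there is $\omega_0$, with $\omega_0(\eta)\to0$ as $\eta\to0$, such that $d(s,s')\le\eta$ implies that both $\ell(s,s')$ and $|U(s)-U(s')|$ are at most $\omega_0(\eta)$.

\textbf{Approximate monotonicity.} Contexts are closed under composition, so the maps in Eq.~\ref{eq:context} preserve $\succeq$. By continuity this remains true when the states $s_i$ are arbitrary elements of $\cS$. Replacing one entry at a time, we see that $s_i\succeq s_i'$ for all $i$ implies $\Phi(x,[s_i]_i)\succeq\Phi(x,[s_i']_i)$.

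By compactness, every pair with $\ell(s,s')\le\eta$ lies within $o(1)$ of a pair with $\ell=0$, uniformly as $\eta\to0$. Apply this to each pair $(s_i,s_i')$ and use the uniform continuity of $\Phi$. We obtain a nondecreasing $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that
\begin{equation}\label{eq:mono}
\ell(\Phi_Gg,\Phi_Gg')\le\omega\big(\ell(g,g')\big)\qquad\text{for all }G,g,g'.
\end{equation}

\textbf{One step.} Fix $\eta>0$ and a finite $\eta/2$-net $Z\subseteq\cR$ of $\cS$. By uniform continuity there is a function $J$ with values in $Z$ that is within $\eta$ of $\Phi$ on multisets over $Z$ and is given by a finite table. The table is indexed by the rounded feature, the support of the multiset, and its rounded frequencies.

Line 3 of Algorithm~\ref{alg} only depends on the number $n_z$ of chosen neighbors in each state $z\in Z$. A nonzero vector $(n_z)$ is attainable exactly when each $n_z$ lies in the interval allowed by the fragile pairs and its $\ell_1$ distance from the clean counts is at most $b_v$. There are at most $(|\cV|+1)^{|Z|}$ vectors, so a step takes polynomial time.

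Since $Z\subseteq\cR$, the exact states available to $v$ in step $j$ form a menu. Let $s^*$ be a greatest element and $s$ the state of the chosen neighborhood. Then $\ell(s,s^*)=U(s^*)-U(s)\le2\omega_0(\eta)$. Hence
\begin{equation}\label{eq:step}
d(g^{j+1},\Phi_{G_j}g^j)\le\eta,\qquad \ell(g^{j+1},\Phi_{\tilde G}g^j)\le3\omega_0(\eta)\quad\text{for all }\tilde G\in\cQ .
\end{equation}

\textbf{Many steps.} Fix $k$, and let $o(1)$ refer to $\eta\to0$, uniformly over instances. Induction using Eqs.~\ref{eq:mono} and \ref{eq:step} and uniform continuity gives
\begin{align}
d(g^k,\ \Phi_{G_{k-1}}\cdots\Phi_{G_0}g^0)&=o(1),\label{eq:A}\\
\ell(g^{k+i},\ \Phi_{\tilde G_{k-1}}\cdots\Phi_{\tilde G_0}g^i)&=o(1)\qquad(i\in\{0,1\},\ \tilde G_j\in\cQ).\label{eq:B}
\end{align}
Let $\zeta=\omega_0(\gamma_k)+o(1)$, with a suitable $o(1)$ term. Eq.~\ref{eq:B} with $i=0$ and a constant sequence, together with fading memory, gives $\ell(g^k,h^{\tilde G})\le\zeta$ for every $\tilde G\in\cQ$.

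Next take $i=1$ and $\tilde G_j=G_j$. By fading memory and Eq.~\ref{eq:A}, the second argument in Eq.~\ref{eq:B} is within $\gamma_k$ of a configuration that is within $o(1)$ of $g^k$. Since $d(g^{k+1},\Phi_{G_k}g^k)\le\eta$, we get $\ell(\Phi_{G_k}g^k,g^k)\le\zeta$. Eq.~\ref{eq:mono} then yields $\ell(\Phi_{G_k}^{j+1}g^k,\Phi_{G_k}^jg^k)\le\omega^{(j)}(\zeta)$, where $\omega^{(j)}$ is the $j$-th iterate of $\omega$. For every $K$ and every $\tilde G\in\cQ$, the triangle inequality gives
\[
\ell(h^{G_k},h^{\tilde G})\le\omega_0(\gamma_K)+\sum\nolimits_{j=0}^{K-1}\omega^{(j)}(\zeta)+\zeta .
\]
Choose $K$ large, then $k$ large, then $\eta$ small, so that the right side is at most $\varepsilon$. These choices do not depend on the instance. Now $f(h^{G_k}_v)\ge f(h_v^{\tilde G})-\varepsilon$ for all $v$ and $\tilde G$.

The scores of $G_k$ can be computed to within $\varepsilon$ by iterating a sufficiently fine table on this fixed graph, as in Eq.~\ref{eq:A}. Finally, $\cQ$ is finite, so one graph works for arbitrarily small $\varepsilon$. That graph is a universal worst case. \qed

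\subsection{Proof of Proposition \ref{prop:hard}}\label{app:hard}
Let $A$ be a menu without a greatest element. For each $s\in A$ choose a context whose score on $A$ is not maximized by $s$, and attach all these contexts to a node with menu $A$. This instance has no universal worst case. It remains to prove hardness.

A \emph{gate} is a gadget with two input nodes and an output node. One of its nodes has budget one and a fragile pair to each input, and all its other pairs are fixed. If the inputs have realizable states $s,s'$, the three admissible choices give the output scores $\varphi(s)$, $\varphi(s')$ and $\chi(s,s')$. We require that $\varphi$ is the score of a proper context, and that $\chi$, in each argument separately, is constant or the score of a proper context. The \emph{value} of the gate is
\[
\Gamma(s,s')=\max\{\varphi(s),\varphi(s'),\chi(s,s')\}.
\]

\begin{lemma}\label{lem:gate}
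Let $a,b\in\cR$ satisfy $f_C(a)>f_C(b)$ for a proper context $C$. Then there is a gate with $\varphi(b)<\varphi(a)$, $\chi(b,b)<\varphi(a)$, and $\chi\le\varphi(a)$ on $\{a,b\}^2$.
\end{lemma}

\begin{proof}
Write $C(s)=C'(\Phi(x,[s,s_1,\dots,s_n]))$ and choose $\lambda$ with $f_C(b)<\lambda<f_C(a)$. Consider a node with feature $x$ and with $C'$ attached. Give it $i$ neighbors in state $a$, $j$ neighbors in state $b$, and $M$ copies of the list $s_1,\dots,s_n$. Let $p(i,j)$ be the output score. By continuity of $\Phi$, for large $M$ we have
\[
p(0,m)<\lambda<p(m,0)\qquad\text{for both }m=M\text{ and }m=M+1 .
\]
For these $m$, let $i_m\in\{1,\dots,m\}$ be the least $i$ with $p(i,m-i)\ge\lambda$.

The node with counts $(i,j)$ yields two gates. In the \emph{insertion gate at $(i,j)$}, the edges to the two inputs are absent and at most one may be added. In the \emph{deletion gate at $(i,j)$}, both are present and at most one may be removed. In either case $\varphi(a)=p(i+1,j)$ and $\varphi(b)=p(i,j+1)$. For insertion, $\chi$ is the constant $p(i,j)$. For deletion, $\chi$ takes the values $p(i+2,j)$, $p(i+1,j+1)$ and $p(i,j+2)$ when two, one or no inputs equal $a$ and the rest equal $b$.

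\emph{Case 1: $i_{M+1}\le i_M$.} Put $i=i_{M+1}-1$ and $j=M-i$. Then $p(i+1,j)\ge\lambda$, while $p(i,j+1)$ and $p(i,j)$ are below $\lambda$. The insertion gate at $(i,j)$ works.

\emph{Case 2: $i_{M+1}>i_M$.} Put $i=i_M-1$ and $j=M-i_M$. Then $p(i+1,j)\ge\lambda$, while $p(i,j+1)$, $p(i,j+2)$ and $p(i+1,j+1)$ are below $\lambda$. If $p(i+2,j)\le p(i+1,j)$, the deletion gate at $(i,j)$ works. Otherwise $p(i+2,j)$ exceeds both $p(i+1,j)$ and $p(i+1,j+1)$, and the insertion gate at $(i+1,j)$ works.
\end{proof}

The menu may have many elements, so we must also control the gates on inputs other than $a$ and $b$.

\begin{lemma}\label{lem:conflict}
There are a nonnegative combination $w=\sum_{k=1}^m\lambda_kf_{E_k}$ of scores of proper contexts $E_k$, an element $a$ of $A_0=\arg\max_Aw$, and a context $E$ with the following properties. The set $B=\{b\in A_0:f_E(b)>f_E(a)\}$ is nonempty. For each $b\in B$ there is a gate whose value $\Gamma_b$ satisfies
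\begin{equation}\label{eq:gate}
\Gamma_b(a,s)=\Gamma_b(s,a)=\max_{A_0\times A_0}\Gamma_b>\Gamma_b(b,b)\qquad\text{for all }s\in A_0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case 1: some element of $A$ maximizes $f_C$ for all proper $C$.} Among these elements let $a$ maximize $f$. Take $w=0$ and $E=\mathrm{id}$. As $a$ is not greatest, $B$ is nonempty. By the choice of $a$, each $b\in B$ has $f_C(b)<f_C(a)$ for some proper $C$. Take the gate of Lemma~\ref{lem:gate} for $(a,b)$. For all $s,s'\in A$ we have $\varphi(s)\le\varphi(a)$ and $\chi(s,s')\le\chi(a,s')\le\chi(a,a)\le\varphi(a)$. This proves Eq.~\ref{eq:gate}.

\emph{Case 2: there is no such element.} Choose proper contexts $E_1,\dots,E_m$ whose scores have no common maximizer on $A$ and span the same subspace of $\R^A$ as the scores of all proper contexts. Put $y(s)=(f_{E_k}(s))_k\in\R^m$.

We first find $\lambda\in(0,\infty)^m$ whose maximizers in $y(A)$ are collinear and not unique. Choose a positive $\lambda^0$ that takes distinct values on distinct points of $y(A)$, and let $y^0$ be its maximizer. Some coordinate is not maximized by $y^0$, so there is a nonempty open set of positive $\lambda^1$ that $y^0$ does not maximize. The weights that tie three given noncollinear points form a subspace $W$ of codimension two, and $\lambda^0\notin W$. Choose $\lambda^1$ outside the finitely many hyperplanes $W+\R\lambda^0$. Then the segment $[\lambda^0,\lambda^1]$ avoids every $W$. Let $\lambda$ be its first point at which $y^0$ is not the unique maximizer.

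This defines $w$ and $A_0$. Choose $a,b_0\in A_0$ so that $y(a)\ne y(b_0)$ are the extreme points of $y(A_0)$. The vector $y(a)-y(b_0)$ is orthogonal to the positive vector $\lambda$, so it has a positive and a negative coordinate. Let $E$ be the context of a negative coordinate. Using a positive coordinate, take the gate of Lemma~\ref{lem:gate} for $(a,b_0)$.

By the spanning property, each $s\in A_0$ has a number $\tau_s\in[0,1]$ with
\[
f_C(s)=\tau_sf_C(a)+(1-\tau_s)f_C(b_0)\qquad\text{for every proper }C .
\]
In particular $B=\{s\in A_0:\tau_s<1\}$, which contains $b_0$. On $A_0$, the function $\varphi$ is affine in $\tau_s$, and $\chi$ is affine in each of $\tau_s$ and $\tau_{s'}$. Both are therefore at most $\varphi(a)$. For $b\in B$, the averages $\varphi(b)$ and $\chi(b,b)$ put positive weight on $\varphi(b_0)$ and $\chi(b_0,b_0)$, so they are strictly below $\varphi(a)$. This one gate satisfies Eq.~\ref{eq:gate} for all $b\in B$.
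\end{proof}

\textbf{The reduction.} Take $\Delta$ from (H1) for the factor $\rho=2|B|+1$. Let $H$ have $n$ vertices and maximum degree at most $\Delta$. We use integers $\Lambda,n_1,\dots,n_m$, chosen below independently of $H$.

For each vertex $v$ create a node with menu $A$, and call its state $s_v$. Attach to it one copy of $E$ and $n_k$ copies of each $E_k$. For each edge $uv$ and each $b\in B$, add $\Lambda$ copies of the gate for $b$, with the nodes of $u$ and $v$ as inputs. Let $\cT$ consist of the output nodes of all these contexts and gates. The budgets are bounded and $|\cT|=O(n)$. Given the states $s_v$, the gates are optimized independently. Hence $|\cT|\cdot\OPT$ is the maximum, over all choices $s_v\in A$, of
\begin{equation}\label{eq:objective}
\sum_v\sum_kn_kf_{E_k}(s_v)+\Lambda\sum_{uv}\sum_{b\in B}\Gamma_b(s_u,s_v)+\sum_vf_E(s_v).
\end{equation}
Let $V(s)$ be the same expression with $n_k$ replaced by $\Lambda'\lambda_k$, so that its first term is $\Lambda'\sum_vw(s_v)$.

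Choose $\Lambda$ so that $\Lambda$ times any nonzero difference between two values of a $\Gamma_b$ on $A_0\times A_0$ exceeds $2\|f\|_\infty$. Since degrees are bounded, for all large $\Lambda'$ replacing any $s_v\notin A_0$ by $a$ increases $V$. Thus a maximizer of $V$ takes values in $A_0$. It also gives every gate its maximum value. Otherwise we could change one input of a deficient gate to $a$, which by Eq.~\ref{eq:gate} makes all gates at that vertex maximal and increases $V$. So for each $b\in B$ the set $\{v:s_v=b\}$ is independent.

Let $\kappa=\max_{b\in B}f_E(b)-f_E(a)>0$. Vertices with states in $A_0\setminus B$ gain nothing over the state $a$. Conversely, we may put the best $b\in B$ on a maximum independent set and $a$ everywhere else. Therefore
\begin{equation}\label{eq:sandwich}
\kappa\,\mathrm{is}(H)\le\max_sV(s)-V(a,\dots,a)\le|B|\,\kappa\,\mathrm{is}(H).
\end{equation}

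By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $\Lambda'$ for which all $\Lambda'\lambda_k$ are as close to integers as we wish. Choose $\Lambda'$ and these integers $n_k$ so that Eq.~\ref{eq:objective} differs from $V$ by at most $\kappa n/(4(\Delta+1))$.

The number $V(a,\dots,a)$ is a fixed linear combination of the numbers of vertices and edges of $H$, and its coefficients can be stored to any fixed precision. An algorithm with a small enough constant error thus estimates the middle term of Eq.~\ref{eq:sandwich} to within
\[
\frac{\kappa n}{2(\Delta+1)}\le\frac{\kappa}{2}\,\mathrm{is}(H).
\]
The estimate lies between $\frac12\kappa\,\mathrm{is}(H)$ and $(|B|+\frac12)\kappa\,\mathrm{is}(H)$. It approximates $\mathrm{is}(H)$ within the factor $2|B|+1$, which is NP-hard. \qed

\subsection{Proof of Theorem \ref{thm:linear}}\label{app:linear}
Let $\sigma$ be the shift on sequences, $(\sigma u)_k=u_{k+1}$, and let $\|\cdot\|$ be the $\ell_1$ norm.

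\begin{lemma}\label{lem:stable}
Let $u\in\ell_1$ have distance $\delta>0$ from $\{(c\alpha^k)_{k\ge0}:c\in\R,\ 0\le\alpha<1\}$. There are $i\ge1$ and a finitely supported rational $\rho\in[-1,1]^{\mathbb N}$ with $\langle u,\rho\rangle\le-\delta/20$ and $\langle\sigma^iu,\rho\rangle\ge\delta/20$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the supremum of $\min\{-\langle u,\rho\rangle,\langle\sigma^iu,\rho\rangle\}$ over $i\ge1$ and $\rho\in[-1,1]^{\mathbb N}$. It suffices to show $\delta\le16\kappa$, because $\rho$ can then be truncated and rounded. Put $m=\|u\|$. As $\delta\le m$, we may assume $\kappa\le m/16$.

For $\beta\in[0,1)$ consider the averaged shift $v=(1-\beta)\sum_{i\ge1}\beta^{i-1}\sigma^iu$. Its norm is continuous in $\beta$ and tends to zero as $\beta\to1$. If $\|\sigma u\|\le m/2$, take $\beta=0$. Otherwise choose $\beta$ with $\|v\|=m/2$. Since $v$ is an average of shifts, the minimax theorem gives
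\[
\min_{0\le\lambda\le1}\|\lambda v-(1-\lambda)u\|=\max_\rho\min\{-\langle u,\rho\rangle,\langle v,\rho\rangle\}\le\kappa .
\]
The minimizing $\lambda$ satisfies $(1-\lambda)m-\lambda m/2\le m/16$, so $\lambda\ge5/8$. Consequently
\[
v=cu+e,\qquad c=\tfrac{1-\lambda}{\lambda}\in\big[0,\tfrac35\big],\qquad\|e\|\le\tfrac85\kappa\le\tfrac m{10}.
\]
Put $p=1-\beta+\beta c$. If $\beta=0$ then $p=1$. Otherwise $\|v\|=m/2$ gives $p\ge c\ge2/5$.

Let $y=(1-\beta)u+\beta v=pu+\beta e$. The definition of $v$ gives $\sigma y=v$. Substituting $u=(y-\beta e)/p$ into $v=cu+e$, we obtain
\[
\sigma y=\alpha y+\frac{1-\beta}{p}\,e,\qquad\text{where }\alpha=\frac cp\ge0\text{ and }1-\alpha=\frac{(1-\beta)(1-c)}p>0 .
\]
Solving this recursion shows
\[
\|y-(y_0\alpha^k)_k\|\le\frac{1-\beta}{p}\cdot\frac{\|e\|}{1-\alpha}=\frac{\|e\|}{1-c}.
\]
The time scale $1-\beta$ has cancelled. Using $u=(y-\beta e)/p$ once more,
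\[
\delta\le\frac1p\Big(\frac1{1-c}+1\Big)\|e\|\le\frac52\cdot\frac72\cdot\frac85\,\kappa=14\kappa .\qedhere
\]
\end{proof}

\textbf{Lower bounds.} Assume $\delta=\delta_1(\theta)>0$ and apply the lemma to $u=\sigma\theta$. Put $a=-\langle u,\rho\rangle$, $b=\langle\sigma^iu,\rho\rangle$ and $q=\lceil a/b\rceil$. Given a cubic graph $H$ with $n$ vertices, build the following instance.
\begin{itemize}
\item Create two paths with features $\rho_0,\rho_1,\dots$ and $-\rho_0,-\rho_1,\dots$, each ending in a self-loop with feature zero. All other nodes have feature zero.
\item For each vertex $v$, create a target node with budget one and fragile edges to the first nodes of both paths.
\item For each edge of $H$, create $q$ paths of $i$ nodes. The first node of each is a target. The last has budget one and fragile edges to the nodes of the two endpoints.
\end{itemize}
A walk leaving the node of $v$ sees the expected features $s_v\rho$, where the attacker chooses $s_v\in\{-1,0,1\}$. This node has score $-as_v$. The best score of a target for the edge $vv'$ is $b\max\{s_v,s_{v'}\}$. The total is convex in $s$, so we may take $s_v=\pm1$. If $K=\{v:s_v=1\}$ leaves $m_K$ edges uncovered, the total is $\frac32qbn+an-2(a|K|+qb\,m_K)$. Since $qb\ge a$,
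\[
|\cT|\cdot\OPT=\tfrac32qbn+an-2a\,\mathrm{vc}(H).
\]
We have $|\cT|\le\frac52qn$ and $q/a\le2/\min\{a,b\}\le40/\delta$. Error $\varepsilon$ therefore determines $\mathrm{vc}(H)$ to within $\varepsilon|\cT|/(2a)\le50\varepsilon n/\delta$. If $\varepsilon<c_1\delta/50$, this is NP-hard by (H2), and the strict inequality leaves room to round the constants $a$ and $b$. So we may take $c_0=c_1/50$.

For a single target, apply this construction to the filter $\sigma\theta$, and add a node $t$ with feature zero and fixed edges to all of $\cT$. Its score under $\theta$ is the mean score of $\cT$ under $\sigma\theta$, and $\delta_1(\sigma\theta)=\delta_2(\theta)$.

\textbf{Upper bounds.} Changing the filter changes each score by at most the $\ell_1$ norm of the change. At a cost of $\delta_j(\theta)$ plus an arbitrarily small amount, we may thus assume that the score of $t$ is
\[
a_0r_t+a_1(Pr)_t+y_t,\qquad y=r'+\alpha Py,\qquad r'=cr,
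\]
with rational constants, $0<\alpha<1$, and $a_1=0$ if $j=1$.

For $j=1$ this is the PageRank problem of \cite{bg}. The worst-case vector is the fixed point of $y_v=r_v'+\alpha\max_N\mean_Ny$, where $N$ ranges over the admissible neighborhoods of $v$. Value iteration finds it to any accuracy. To evaluate the maximum, try all numbers of insertions and deletions, inserting the largest and deleting the smallest eligible values.

For $j=2$, fix a small $\eta>0$. Let $\lambda$ range over the multiples of $\eta$ with $|\lambda|\le|c|/(1-\alpha)+\eta$. Let $y^\lambda$ solve the same Bellman equations at all $v\ne t$, with $y_t^\lambda=\lambda$. Compute vectors $\hat y^\lambda$ and $\hat r$ of multiples of $\eta$ that are within $\eta$ of $y^\lambda$ and $r$. \emph{Accept} a pair $(\lambda,N)$, with $N$ admissible for $t$, if
\[
r_t'+\alpha\mean\nolimits_N\hat y^\lambda\ge\lambda-2\eta .
\]
Return the largest value of $a_0r_t+a_1\mean_N\hat r+\lambda$ over accepted pairs. A dynamic program over the potential neighbors of $t$ does this in polynomial time, by tracking the degree, the number of flips and the two rounded sums.

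Consider an optimal graph, and choose $\lambda$ with $\lambda\le y_t<\lambda+\eta$. At each $v\ne t$ we have $y_v-y^\lambda_v\le\alpha\max(y-y^\lambda)$, so $y\le y^\lambda+\eta$ everywhere. The neighborhood of $t$ in this graph is therefore accepted with $\lambda$, and the output is at least $\OPT-O(\eta)$.

Conversely, let $(\lambda,N)$ be accepted. Use $N$ at $t$ and the maximizing neighborhoods for $y^\lambda$ elsewhere. This graph satisfies $r'+\alpha Py^\lambda\ge y^\lambda-3\eta$, so it has $y_t\ge\lambda-3\eta/(1-\alpha)$. Hence the output is at most $\OPT+O(\eta)$. \qed

\subsection{Proof of Theorem \ref{thm:depth}}\label{app:depth}
Stack the layers into one state. The update becomes $h_v=\Psi(x_v,\mean_uh_u)$ with $\Psi$ analytic, and the output is its last coordinate $F$. In this proof we allow real features. By continuity this does not change the range of a score, and strict inequalities survive rounding the features to rationals.

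\begin{lemma}\label{lem:range}
Let $f$ be a linear function of the stacked state with range $k\ge2$. The model with score $f$ is inconsistent.
\end{lemma}

\begin{proof}
There are two nodes with the same depth-$1$ unfolding and different scores. Exchanging their neighbors one at a time gives a context $C$ of the form in Eq.~\ref{eq:context} such that $g=f_C$ distinguishes two nodes with the same feature $x^0$. The range of $g$ is at most $k-1$.

A \emph{tree} is a complete $d$-ary tree of depth $L$ with arbitrary features and self-loops at its leaves. For a list $N$ of trees, write $f(N)$ and $g(N)$ for the values at a root with feature $x$ whose neighbors are the roots of these trees. Appending a tree $w$ gives the list $N+w$. Let $N$ have length $n$, and let $w,w'$ be trees that agree down to depth $k-2$. The free features of $(x,N,w,w')$ range over a cube, on which all the values below are analytic. Consider three conditions:
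\begin{enumerate}
\item[(i)] $f(N+w)\ne f(N+w')$;
\item[(ii)] the gradient of $g(N+w)$ with respect to the features of $w$ is nonzero;
\item[(iii)] $g(N+w)>g(N)$ or $g(N+w)>g(N+w+w)$.
\end{enumerate}

For large $d$ and $n$, any node is approximated by a root with $n+1$ trees: round the neighbor frequencies throughout its unfolding. Two unfoldings that agree to some depth can be rounded identically to that depth. Apply this to two nodes with the same depth-$(k-1)$ unfolding and different values of $f$, and exchange their trees one at a time. This shows that (i) holds somewhere on the cube. The same argument for the two nodes distinguished by $g$ shows that (ii) holds somewhere with $x=x^0$. Fix $d$ and $n_0$ so that both statements hold for all $n\ge n_0$.

Suppose (iii) fails everywhere for all $n\ge n_0$, and take $x=x^0$. The failure of its first inequality for $N+w$ and of its second for $N$ gives $g(N+w+w)=g(N+w)$. Appending more and more copies of $w$ and using continuity, we get $g(N+w)=g(w)$. So the value of any list longer than $n_0$ equals the value of each of its members. Any two trees lie in a common such list, so $g$ is constant on these lists. This contradicts (ii).

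Thus, for some $n\ge n_0$, condition (iii) holds on a nonempty open subset of the cube. By analyticity, (i) and (ii) hold on dense open subsets. Choose an interior point that satisfies all three.

As $g$ has range at most $k-1$, replacing $w$ by $w'$ in a list does not change $g$. Name the two trees $w_1,w_2$ so that $f(N+w_1)<f(N+w_2)$. By (ii), an arbitrarily small change of $w_1$ achieves $g(N+w_1)>g(N+w_2)$. By (iii), $g(N+w_1)$ also exceeds $g(N)$ or $g(N+w_1+w_2)$. Round all features to rationals, preserving these inequalities.

In the first case, start from $N$ and allow the insertion of at most one of $w_1,w_2$. In the second, start from $N+w_1+w_2$ and allow the deletion of at most one of them. In both menus $N+w_1$ is the only maximizer of $g$, and it does not maximize $f$. So there is no greatest element.
\end{proof}

\textbf{Range at least three.} For $x\in\cX$ and $c$ in the convex hull of $\cS$, let $f_{x,c}(h)=\nabla_cF(x,c)\cdot h$. We claim that some $f_{x,c}$ has range at least two. Suppose not, and take two nodes with the same depth-$2$ unfolding. Their neighbors can be paired with equal depth-$1$ unfoldings. So the derivative of $F(x,\cdot)$ vanishes along the segment between their two neighbor means, and their outputs agree. The output would then have range at most two.

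Having range at least two is an open condition on $(x,c)$. We may therefore take $x$ rational and $c$ equal to the mean of a finite list of realizable states. By Lemma~\ref{lem:range} and Proposition~\ref{prop:hard}, some error $\varepsilon_0>0$ is NP-hard for Problem~\ref{prob} with the score $f=f_{x,c}$.

Given an instance of that problem, add a node $t$ with feature $x$. Give it fixed edges to all of $\cT$ and to $q|\cT|$ copies of the list, where $q$ is a constant. The nodes of $\cT$ form a fraction $p$ of its neighbors, where $p$ does not depend on the instance and tends to zero as $q\to\infty$. By Taylor's theorem, the output at $t$ is
\[
F(x,c)+p\Big(\mean_{v\in\cT}f(h_v)-f(c)\Big)+O(p^2),
\]
uniformly over all graphs. For a large constant $q$, error $p\varepsilon_0/2$ at the single target $t$ gives error below $\varepsilon_0$ for the original instance. It is therefore NP-hard.

\textbf{Range at most two.} Let $e(x)$ be the state of an isolated self-loop with feature $x$. The output at $t$ equals
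\[
F\Big(x_t,\ \mean_{u\in N(t)}\Psi\big(x_u,\mean_{v\in N(u)}e(x_v)\big)\Big),
\]
because this is the output at the root of a tree with the same depth-$2$ unfolding. Round all values of $e$ and $\Psi$ to a grid of mesh $\eta$.

For each $u\ne t$, a dynamic program over its potential neighbors lists all attainable inner means. It tracks the degree, the number of flips and the sum of the rounded vectors $e(x_v)$. The nodes $u\ne t$ choose their neighborhoods independently. A second dynamic program treats $t$ in the same way, and also picks one listed value for each selected neighbor $u\ne t$ and tracks the sum of the rounded values of $\Psi$. It records whether $t$ selects itself, in which case the term $u=t$ is computed at the end from the sum of the $e(x_v)$.

The dimension is fixed, so both programs have polynomially many states. By uniform continuity, the error tends to zero with $\eta$. \qed

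\end{document}
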